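# Invariant Tensors of Markov Chains and Chentsov's Theorem for Connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the probability simplex, Chentsov's theorem shows that the only affine connections invariant under sufficient statistics are the α-connections. We solve the corresponding problem for Markov chains and for policies of Markov decision processes (MDPs), with MDP homomorphisms in place of sufficient statistics. We first classify the continuous invariant tensors of every order on ergodic chains. Each has a unique expansion in nested conditional cumulants, indexed by forests. It follows that Chentsov's conclusion fails: invariant connections are parameterized by a constant and three holomorphic functions on the unit disc. We then prove that dual flatness restores uniqueness. Up to scale and duality, the only invariant dually flat geometry is that of the conditional relative entropy.

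## 1 Introduction

Policy optimization depends on a choice of geometry. A metric gives the direction of an update, a connection gives the curve it follows, and a dually flat structure gives a mirror descent method. For probability distributions, Chentsov [1] determined which metrics and connections are unaffected by redundant descriptions of the outcomes. For Markov chains, Nagaoka [2] constructed a dually flat geometry, and Wolfer and Watanabe [3] proved that it is invariant under the right inverses of lumpings. To our knowledge, the converse problem of finding all invariant connections has remained open.

Our starting point is the work of Rezaei-Shoshtari et al. [4], who move values and policy gradients across a homomorphism that relabels actions differently in each state. We use this freedom to move the evaluation of an unknown tensor to a chain where symmetry determines it. This answers three questions.

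**Which tensors are preserved by all homomorphisms?** On the simplex, invariant tensors are indexed by partitions [5]. On chains, we show that they are indexed by forests with time lags. Order two gives the expected Fisher metric, and new invariants appear from order three on.

**Are the α-connections the only invariant connections?** No. They form one line in an infinite-dimensional space, which we describe exactly.

**Does invariance still single out the usual mirror map?** Yes. Exactly two of the invariant connections belong to a dually flat structure, and they are dual to each other.

We prove:

1. A classification of invariant tensors of all orders on ergodic Markov chains.
2. A classification of invariant connections on Markov chains and on ergodic MDPs.
3. The uniqueness of the invariant dually flat structure in both settings.

## 2 Background

### 2.1 Markov Decision Processes and Markov Chains

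An MDP $M=(S,(A_s)_{s\in S},\tau)$ is finite and carries no reward. Let $\Pi(M)$ be its manifold of strictly positive policies. A policy $\pi$ induces a state transition matrix $P$. Unless stated otherwise, $M$ is *ergodic*: $P$ is irreducible and aperiodic. Its stationary law is $\rho$, and its occupancy measure is $d(s,a)=\rho(s)\pi(a|s)$.

For a function $r$ of state-action pairs, put $(\pi r)(s)=\sum_a\pi(a|s)r(s,a)$. We write $\mathbb E$ for expectation over the stationary trajectory and $r_t=r(s_t,a_t)$. A tangent vector $\dot\pi$ is identified with its *score* $u=\dot\pi/\pi$. Thus scores are the functions with $\pi u=0$.

A deterministic MDP is a directed multigraph, in which each state-action pair $z$ is an edge from $z^-$ to $z^+$. A *chain* is such a graph with a policy. For a graph without parallel edges, $\Pi(M)$ is Nagaoka's manifold of transition matrices with that support.

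### 2.2 MDP Homomorphisms

**Definition 1 (Homomorphism and Lifting [4, 6]).** A homomorphism $h=(f,g_s):M'\to M$ consists of surjections $f:S'\to S$ and $g_s:A'_s\to A_{f(s)}$ such that
$$\tau(x\mid f(s),g_s(a))=\tau'(f^{-1}(x)\mid s,a).$$
Given positive weights $\Lambda(a|s)$ that sum to one on each fibre of $g_s$, the *lifting map* $\Pi(M)\to\Pi(M')$ is
$$\pi^\uparrow(a|s)=\pi(g_s(a)\mid f(s))\,\Lambda(a|s).$$

The differential of a lifting map is $u\mapsto u\circ h$. From every initial state, $h$ sends the trajectory law of $\pi^\uparrow$ to that of $\pi$. Conditional expectations therefore commute with pullback, which is the value equivalence property of [4]. On graphs without parallel edges, lifting maps are the Markov embeddings of [3].

### 2.3 The Geometry of Policies

The Fisher metric of Kakade [7] and Nagaoka [2] is $\langle u,v\rangle=\mathbb E[u_0v_0]$. It is the Hessian, in the coordinates $d$, of $\Psi(d)=\sum_{s,a}d(s,a)\log\pi(a|s)$. The Bregman divergence of $\Psi$ is the conditional relative entropy [8, 9]
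$$D(\pi,\pi')=\sum_{s,a}d^\pi(s,a)\log\frac{\pi(a|s)}{\pi'(a|s)}.$$
Let $\nabla^m$ be the flat connection with affine coordinates $d$, let $\nabla^e$ be its dual, and let $\nabla^0$ be the Levi-Civita connection. The α-connection is $\frac{1+\alpha}2\nabla^e+\frac{1-\alpha}2\nabla^m$. Lifting preserves $D$, and hence all of these objects.

## 3 Invariant Tensors

**Definition 2 (Invariant Tensor).** An invariant tensor of order $n$ on a class of MDPs assigns to each $M$ and $\pi$ an $n$-linear form $T^M_\pi$ on scores, continuous in $\pi$, such that
$$T^{M'}_{\pi^\uparrow}(u_1\circ h,\dots,u_n\circ h)=T^M_\pi(u_1,\dots,u_n)$$
for every lifting map within the class.

Two operations on chains commute with pullback. The *innovation* of a state function $\varphi$ is the score
$$\partial\varphi(z)=\varphi(z^+)-(P\varphi)(z^-).$$
The *conditional cumulant* $\kappa(m_1,\dots,m_j)$ of scores is the state function whose value at $s$ is their joint cumulant under $\pi(\cdot|s)$. We build tensors by alternating the two.

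**Definition 3 (Forest Cumulants).** A *forest* $F$ on $[n]$ is a family of subsets of size at least two that covers $[n]$, any two members being nested or disjoint. Its maximal members are *roots*, and $F^\circ$ is the set of its other members. The *parts* of $I\in F$ are the maximal members of $F$ properly contained in $I$, together with the remaining singletons of $I$.

Given scores $u_1,\dots,u_n$ and lags $k\in\mathbb N_0^{F^\circ}$, define recursively
$$m_{\{i\}}=u_i,\qquad \varphi_I=\kappa(m_C:C\text{ a part of }I),\qquad m_I=\partial P^{k_I}\varphi_I\quad(I\in F^\circ).$$
The *forest cumulant* is
$$E_{F,k}(u_1,\dots,u_n)=\prod_{I\text{ a root}}\rho(\varphi_I).$$

Call an array $a(k)$ *subexponential* if $\sum_k|a(k)|\theta^{|k|}<\infty$ for every $0<\theta<1$. Equivalently, its *symbol* $\hat a(\lambda)=\sum_ka(k)\lambda^k$ is holomorphic on the open unit polydisc.

**Theorem 1 (Classification of Invariant Tensors).** *The invariant tensors of order $n$ on ergodic chains are exactly the series*
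$$T=\sum_F\ \sum_{k\in\mathbb N_0^{F^\circ}}a_F(k)\,E_{F,k},\tag{1}$$
*where $F$ ranges over forests on $[n]$ and each $a_F$ is subexponential. The coefficients are unique. The same holds on the class of graphs without parallel edges.*

Appendices C.1–C.6 contain the proof. A state-dependent relabeling of actions first reduces $T$ to forms with one conditional cumulant as an argument. That argument is then expanded in its past innovations, which lowers the order. Only continuity on each separate manifold is assumed. Holomorphy of the symbols is a consequence.

On one-state chains $\partial=0$, so only partitions remain, as in [5]. There is no forest for $n=1$, and there is one for $n=2$. For $n=3$ there are four, and they give
$$\mathbb E[u_0v_0w_0],\quad \mathbb E[u_0v_tw_t],\quad \mathbb E[v_0u_tw_t],\quad \mathbb E[w_0u_tv_t]\qquad(t=k+1\ge1).\tag{2}$$

## 4 Invariant Connections

Following Chentsov, call a family of connections with continuous coefficients *invariant* if every lifting map satisfies
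$$\langle\nabla_{X^\uparrow}Y^\uparrow,W^\uparrow\rangle=\langle\nabla_XY,W\rangle$$
for all smooth vector fields $X,Y,W$.

The next two theorems hold on each of three classes: ergodic chains, irreducible chains, and ergodic MDPs. On the last class, continuity is understood jointly in $(\pi,\tau)$, with the support of $\tau$ fixed.

**Theorem 2 (Classification of Invariant Connections).** *The invariant connections are exactly those given by*
$$\langle(\nabla-\nabla^0)_uv,w\rangle=c\,\mathbb E[u_0v_0w_0]+\sum_{t\ge1}\mathbb E\big[a_t\,u_0v_tw_t+a'_t\,v_0u_tw_t+a''_t\,w_0u_tv_t\big],\tag{3}$$
*where $c\in\mathbb R$ and $a,a',a''$ are real subexponential sequences. These data are unique. The connection is torsion-free if and only if $a=a'$. The α-connection has $c=a_t=a'_t=a''_t=-\alpha/2$ for all $t$.*

We prove this in Appendix C.7. Stochastic transitions are handled by interleaving two copies of an MDP into a single chain.

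For example, take $c=-\frac12$ and $a_t=a'_t=a''_t=-\frac12\gamma^t$ with $0\le\gamma\le1$. These are distinct invariant connections, and each is torsion-free with a torsion-free dual. All of them agree with $\nabla^e$ on one-state MDPs. Invariance alone therefore does not fix how future steps are weighted.

## 5 Uniqueness of the Dually Flat Geometry

A *dually flat structure* is a smooth metric $G$ with two $G$-dual connections, both flat and torsion-free. Every smooth mirror map with positive definite Hessian induces one [10].

**Theorem 3 (Uniqueness of the Dually Flat Structure).** *Suppose every $\Pi(M)$ carries a dually flat structure $(G,\nabla,\nabla^*)$, with $G$ and $\nabla$ invariant. Then $G=b\langle\cdot,\cdot\rangle$ for a single constant $b>0$. Moreover, either $\nabla=\nabla^e$ for all $M$, or $\nabla=\nabla^m$ for all $M$.*

The proof in Appendix C.8 evaluates the curvature on directions that only redistribute probability among duplicated actions.

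A dually flat structure determines its Bregman divergence. Up to scale and the order of its arguments, $D$ is thus the only Bregman divergence with an invariant geometry. No choice of coordinates for the mirror map is assumed.

## 6 Related Work

**Invariance Theorems.** Chentsov [1] classified invariant metrics and connections on the simplex, and Ay et al. [5] treated tensors of all orders. Lebanon [11] and Montúfar et al. [12] characterized metrics on conditional models, using embeddings that do not involve dynamics. The closest work to ours is [3], whose Lemma 4.1 shows that Markov embeddings preserve Nagaoka's metric and connections. Theorems 1–3 determine what else they preserve.

**Policy Geometry and Abstraction.** The role of conditional entropy in policy optimization is developed in [8, 9, 13]. These works study a given geometry, which Theorem 3 characterizes. MDP homomorphisms are due to Ravindran and Barto [6], and their compatibility with policy gradients is from [4].

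**Techniques.** Several ingredients of our proof come from elsewhere. The partition expansion in Lemma 1 follows the classical argument [5]. Lemma 2 uses the intertwining relation of Rogers and Pitman [14] and a splitting into doubly stochastic matrices, as in [3, Corollary 4.2]. Invariant polytopes are standard in positive realization theory [15]. Deriving holomorphy from continuity at a triangular matrix is a device from free analysis [16]. Nested conditional expectations and forests of cumulants appear, for other purposes, in [17, 18].

## 7 Conclusion

Homomorphisms leave an infinite-dimensional space of connections on Markov chains, but only one dually flat pair. Both facts follow from a classification of all invariant tensors. Our results concern finite state and action spaces. For periodic chains and for MDPs with stochastic transitions, we have carried the classification only through order three.

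## A Mathematical Tools

**Cumulants.** Joint cumulants are multilinear. A joint moment is the sum, over partitions of its variables, of products of cumulants. Conversely, a cumulant is a linear combination, over partitions, of products of moments. A cumulant vanishes if its variables split into two nonempty independent groups. For two or three centered variables, it equals the joint moment.

**Birkhoff's theorem.** A doubly stochastic matrix is a mixture of permutation matrices. If the matrix is positive, every permutation can be given positive weight, by first subtracting a small multiple of the uniform matrix.

**Hartogs's theorem.** A function on a polydisc that is holomorphic in each variable separately is holomorphic.

**Dual connections [10].** Torsion-free dual connections have the form $\nabla^0\mp\frac12\Gamma$, where $\langle\Gamma_uv,w\rangle$ is totally symmetric. Their curvatures add up to $2R^0(u,v)+\frac12[\Gamma_u,\Gamma_v]$, where $R^0$ is the curvature of $\nabla^0$.

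## B Assumptions and Conventions

A *morphism* of chains $h:M'\to M$ is a homomorphism for which the policy of $M'$ is a lift of that of $M$. Equivalently, it is a map of graphs that sends the law of the next edge at each state $s$ to the law of the next edge at $h(s)$. Surjectivity then follows from irreducibility. We use the same letter for a function and its pullback.

A *natural form* is a multilinear form on each chain that is continuous in $\pi$ and unchanged by pullback along morphisms. Each slot takes scores, state functions, or edge functions. A state function is read as an edge function through $z^-$. We allow complex arguments and values, and apply forms to vector-valued arguments coordinatewise.

Two constructions give ergodic chains with a morphism onto $M$.

- The *clone* $M\times[N]$ replaces each edge by $N$ equally likely parallel edges.
- Given positive stochastic matrices $K_z$ on a finite set $Y$, the *skew product* $M\ltimes K$ has states $S\times Y$. Its edge $(z,y,y')$ goes from $(z^-,y)$ to $(z^+,y')$ with probability $\pi(z)K_z(y,y')$.

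**Parallel edges.** Let $M^e$ be the chain whose states are the edges of $M$, with transitions $z\to z'$ of probability $\pi(z')$ whenever $z^+=z'^-$. It has no parallel edges, and $(z,z')\mapsto z'$ defines a morphism $M^e\to M$. Every morphism $M'\to M$ induces a compatible morphism $M'^e\to M^e$. An invariant tensor on graphs without parallel edges therefore extends uniquely to all chains, by $T^M(u)=T^{M^e}(u)$. So we may allow parallel edges throughout.

## C Proofs

### C.1 Reduction to a Conditional Cumulant

**Lemma 1.** *Every invariant tensor of order $n\ge1$ can be written as*
$$T(u_1,\dots,u_n)=\sum_{I\subseteq[n],\ |I|\ge2}B_I\big((u_i)_{i\notin I};\ \kappa(u_i:i\in I)\big),\tag{4}$$
*where each $B_I$ is a natural form whose last slot takes state functions.*

*Proof.* Call a tensor of this shape *reducible*, and write $u_I=\prod_{i\in I}u_i$. For nonempty $I$ and natural $B$, the tensor
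$$B((u_i)_{i\notin I};\pi u_I)\tag{5}$$
is reducible. Indeed, $\pi u_I$ is a sum of products of cumulants of order at least two. In each product, keep one factor as the last argument and absorb the others into the form.

*Step 1: a partition expansion.* Extend $T$ to edge functions by replacing each argument $r$ with $r-\pi r$. For $N\ge n$, let a bar denote averaging over the $N$ clones of an edge. We claim that there are unique multilinear forms $C_{\mathfrak p}$ on edge functions of $M$, indexed by partitions of $[n]$, such that
$$T^{M\times[N]}(r_1,\dots,r_n)=\sum_{\mathfrak p}C_{\mathfrak p}\big((\overline{r_I})_{I\in\mathfrak p}\big).\tag{6}$$

It suffices to consider $r_i=\mathbf 1_{(z_i,\omega_i)}$. Let $\mathfrak q$ be the partition recording which pairs $(z_i,\omega_i)$ coincide. Permuting the clones of one edge is a morphism, so the left side depends only on $(z_i)$ and $\mathfrak q$. The right side is
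$$\sum_{\mathfrak p\text{ refining }\mathfrak q}N^{-|\mathfrak p|}C_{\mathfrak p}\big((\mathbf 1_{z_I})_{I\in\mathfrak p}\big),$$
where $z_I$ is the common value of $z_i$ on $I$. For fixed $(z_i)$, every partition on whose blocks $z_i$ is constant occurs as $\mathfrak q$. The system is triangular, so it has a unique solution, which is continuous in $\pi$.

Uniqueness, applied to the morphisms $M\times[NN']\to M\times[N]$ and $M'\times[N]\to M\times[N]$, shows that the $C_{\mathfrak p}$ are independent of $N$ and natural.

*Step 2: relabeling the actions.* Let $C_*$ be the form for the partition into singletons. We show that it vanishes on scores. By continuity and multilinearity, assume that $\pi$ and the $u_i$ are rational and that $\sum_i|u_i(z)|<1$ for all $z$.

For suitable $N$, label the clones of each edge $z$ by vectors $\varepsilon\in\{\pm1\}^n$ in the proportions
$$2^{-n}\Big(1+\sum_i\varepsilon_iu_i(z)\Big).$$
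Then $\overline{\varepsilon_i}=u_i$, and $\overline{\varepsilon_I}=0$ for $|I|\ge2$. Hence (6) gives $T(\varepsilon_1,\dots,\varepsilon_n)=C_*(u_1,\dots,u_n)$.

Since $\pi u_i=0$, the label is uniform given any state. The labeling is therefore a morphism onto the one-state chain with $2^n$ equally likely loops. On that chain, flipping the first sign is an automorphism, so $T(\varepsilon_1,\dots,\varepsilon_n)=0$.

*Step 3: induction.* Taking $r_i=u_i$ in (6) now gives
$$T(u)=\sum_{|\mathfrak p|<n}C_{\mathfrak p}((u_I)_{I\in\mathfrak p}).$$
For $n=1$ the sum is empty. For $n>1$, expand each argument as $u_I=\pi u_I+\tilde u_I$, where $\tilde u_I$ is a score. Every term with an argument $\pi u_I$ has the form (5).

The remaining term is an invariant tensor of order $|\mathfrak p|<n$ evaluated at the $\tilde u_I$. By induction, it is a sum of natural forms whose last argument is a cumulant of some of the $\tilde u_I$. Such a cumulant is a linear combination of products of moments $\pi u_{I'}$ over disjoint sets $I'$. Keeping one factor of each product again gives terms of the form (5). ∎

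### C.2 Averaging over a Fibre

In Lemmas 2–4, $B(u;\varphi)$ is a natural form in a possibly empty tuple $u$ of scores and one state function $\varphi$.

**Lemma 2.** *Let $\nu_s$ be positive probability vectors on $Y$ with $\nu_{z^-}K_z=\nu_{z^+}$ for every edge $z$. For scores $u$ on $M$ and any function $\beta$ on $Y$,*
$$B^{M\ltimes K}(u;\beta)=B^M\big(u;\ s\mapsto\nu_s(\beta)\big).$$

*Proof.* The matrices $\nu_{z^-}(y)K_z(y,y')$ are positive couplings of $\nu_{z^-}$ and $\nu_{z^+}$. The constraints linking these laws and couplings are linear with rational coefficients, so rational solutions are dense. By continuity, assume the $\nu_s$ are rational.

Choose $N$ and maps $\iota_s:[N]\to Y$ sending the uniform law to $\nu_s$. Put
$$Q_z(i,j)=\frac{K_z(\iota_{z^-}(i),\iota_{z^+}(j))}{N\,\nu_{z^+}(\iota_{z^+}(j))}.$$
Its rows sum to one, and its columns do so by the hypothesis. By Birkhoff's theorem, there is a positive law $p_z$ on permutations $\xi$ of $[N]$ with $p_z\{\xi(i)=j\}=Q_z(i,j)$.

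Let $M''$ be the skew product whose fibre is the symmetric group, with kernel $(\sigma,\sigma')\mapsto p_z(\sigma'\sigma^{-1})$. For each $i\in[N]$, the map $(s,\sigma)\mapsto(s,\iota_s(\sigma(i)))$, with the base edge unchanged, is a morphism $M''\to M\ltimes K$. Thus
$$B^{M\ltimes K}(u;\beta)=B^{M''}\big(u;\beta(\iota_s(\sigma(i)))\big).$$
Average over $i$. The last argument becomes $\nu_s(\beta)$, which is pulled back from $M$. ∎

### C.3 Realizing Prescribed Innovations

Call a square matrix $J$ *stable* if its spectral radius is less than one. Let $m$ be a vector of scores on $M$, of the same dimension. A *realization* of $(J,m)$ is a morphism $h:M'\to M$ and a vector-valued state function $\varphi$ on $M'$ such that
$$P'\varphi=J\varphi,\qquad \mathbb E\big[\partial\varphi(z')\mid z'^-=s',\ h(z')=z\big]=m(z)\tag{7}$$
for every state $s'$ and every edge $z$ leaving $h(s')$.

**Lemma 3.** *For stable $J$, realizations exist. The vector $B_J(u,m):=B^{M'}(u;\varphi)$ does not depend on the realization. It is a natural form in $(u,m)$, jointly continuous in $J$ and the other data. If $J'$ is stable and $RJ=J'R$, then*
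$$R\,B_J(u,m)=B_{J'}(u,Rm).\tag{8}$$

*Proof.* For existence and independence, separate real and imaginary parts and work in $\mathbb R^q$.

*Existence.* Choose a norm with $\|J\|<1$ and a sufficiently fine finite net $Y$ of its unit sphere. Then $JY$ lies in the interior of the convex hull of $Y$. So there is a positive stochastic matrix $K$ with $\sum_{y'}K(y,y')y'=Jy$.

Since $Y$ affinely spans $\mathbb R^q$, there is $\zeta:Y\to\mathbb R^q$ with $\sum_y\zeta(y)=0$ and $\sum_yy\,\zeta(y)^\top=\mathrm{Id}$. For $(J',x)$ near $(J,0)$, the matrix
$$K^{J',x}(y,y')=K(y,y')+\zeta(y')\cdot\big((J'-J)y+x\big)$$
is positive and stochastic, and its row $y$ has mean $J'y+x$. For small $\delta>0$, the skew product with kernels $K^{J',\delta m(z)}$ and the function $\varphi(s,y)=y/\delta$ realize $(J',m)$.

*Independence.* Apply the same construction to $J^\top$. It gives a new set $Y$ and a positive stochastic matrix $K^\circ$ whose row $y$ has mean $J^\top y$. Let $\nu$ be its stationary law. The mean of $\nu$ is fixed by $J^\top$, so it is zero. The covariance matrix $V$ of $\nu$ is invertible. For small $x$, define
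$$\nu^x(y)=\nu(y)(1+x\cdot y),\qquad L^x(y,y')=\frac{\nu(y')K^\circ(y',y)}{\nu(y)}+\nu(y')\,x\cdot y'.$$
These are a positive probability vector and a positive stochastic matrix. With $\beta(y)=V^{-1}y$, direct summation gives
$$\nu^{w}L^x=\nu^{Jw+x},\qquad \nu^w(\beta)=w.$$

Let $(M',\varphi)$ be any realization and let $\delta$ be small. Since $\varphi(z'^+)=J\varphi(z'^-)+\partial\varphi(z')$, Lemma 2 applies on $M'$ with laws $\nu^{\delta\varphi(s')}$ and kernels $L^{\delta\partial\varphi(z')}$. Moreover, $L^x$ is affine in $x$. By (7), the map $(z',y,y')\mapsto(h(z'),y,y')$ is therefore a morphism onto $M\ltimes L^{\delta m}$. Hence
$$\delta\,B^{M'}(u;\varphi)=B^{M'\ltimes L^{\delta\partial\varphi}}(u;\beta)=B^{M\ltimes L^{\delta m}}(u;\beta).$$
The last expression does not involve the realization, and any two realizations admit a common $\delta$.

*Remaining properties.* Continuity follows from the existence construction, whose graph is locally fixed. For linearity in $m$, realize $m_1$ and $m_2$ on one skew product, using the product of their kernels, and take linear combinations of the two state functions. Naturality holds because a realization of a pullback of $m$ is, after composing morphisms, a realization of $m$. Finally, $R\varphi$ realizes $(J',Rm)$, which gives (8). ∎

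### C.4 Expansion in Time Lags

Write $B_\lambda$ for $B_J$ when $J$ is the complex scalar $\lambda$.

**Lemma 4.** *On every chain, $B_\lambda(u,m)$ is holomorphic in $|\lambda|<1$. If $B_\lambda=\sum_{j\ge0}\lambda^jB^{(j)}$, then*
$$B(u;\varphi)=\rho(\varphi)B(u;1)+\sum_{j\ge0}B^{(j)}(u,\partial P^j\varphi).\tag{9}$$

*Proof.* Take $J=\begin{pmatrix}\lambda&1\\0&\lambda'\end{pmatrix}$ and write $(b_1,b_2)=B_J(u,(0,m))$. The rows $(0,1)$ and $(\lambda-\lambda',1)$ are left eigenvectors, with eigenvalues $\lambda'$ and $\lambda$. By (8),
$$b_2=B_{\lambda'}(u,m),\qquad(\lambda-\lambda')b_1+b_2=B_\lambda(u,m).$$
Thus $b_1$ is the difference quotient of $B_\lambda(u,m)$. It has a limit as $\lambda'\to\lambda$, by continuity in $J$. This proves holomorphy.

Next, for every stable $J$,
$$B_J(u,m)=\sum_jJ^jB^{(j)}(u,m).$$
For diagonalizable $J$, check this against each left eigenvector using (8). Both sides are continuous in $J$, and diagonalizable complex matrices are dense.

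Finally, let $\Phi$ be a vector whose entries form a basis of the state functions with mean zero. Then $P\Phi=J\Phi$ for some $J$, which is stable by ergodicity. The identity morphism and $\Phi$ realize $(J,\partial\Phi)$. Therefore $B(u;\Phi)=\sum_jB^{(j)}(u,\partial P^j\Phi)$. Adding constants gives (9). ∎

### C.5 Isolating a Forest

If $I$ is a minimal member of $F$ and is not a root, let $F/I$ be the forest obtained by collapsing $I$ to a single label.

**Lemma 5.** *For every forest $F$ and every $\lambda$ in the unit polydisc indexed by $F^\circ$, there are a chain and complex scores $u$ such that, for all forests $F'$ on the same labels and all lags $k$,*
$$E_{F',k}(u)=\begin{cases}\lambda^k&F'=F,\\0&F'\ne F.\end{cases}$$

*Proof.* We use induction on the number of labels. With no labels, the only forest is empty and its cumulant is $1$. Otherwise, choose a minimal $I\in F$.

- If $I$ is a root, take the chain $M$ and scores $(u_i)_{i\notin I}$ given by induction for $F\setminus\{I\}$. Put $M'=M$ and $\varphi=1$.
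- If $I$ is not a root, take the chain $M$ and scores given for $F/I$. Let $m$ be the score of the collapsed label, and let $(M',\varphi)$ realize $(\lambda_I,m)$.

Clone the edges of $M'$, indexing the clones by the vectors $\eta\in\{\pm1\}^I$ with product $1$. Set $u_i=\varphi\eta_i$ for one $i\in I$, and $u_i=\eta_i$ for the other $i\in I$. Any proper subfamily of the $\eta_i$ consists of independent fair signs. Hence $\kappa(u_i:i\in I)=\varphi$.

Given $F'$, let $I'$ be minimal among its members that meet $I$. Each part of $I'$ is either a singleton of $I$ or disjoint from $I$. In the latter case its score is pulled back from $M$, and is independent of $\eta$ given the state. So $\varphi_{I'}=0$ if $I'\not\subseteq I$. Also $\varphi_{I'}=0$ if $I'\subsetneq I$. Thus $E_{F',k}(u)=0$ unless $I$ is a minimal member of $F'$, in which case $\varphi_I=\varphi$.

If $I$ is a root of $F$, then $\partial P^j\varphi=0$ and $\rho(\varphi)=1$. A nonzero value requires $I$ to be a root of $F'$, and the value is then $E_{F'\setminus\{I\},k}$.

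If $I$ is not a root of $F$, then $\rho(\varphi)=0$. A nonzero value requires $I\in F'^\circ$, and then $m_I=\lambda_I^{k_I}\partial\varphi$. In the cumulant containing $m_I$, all other arguments are pulled back from $M$. Expanding in moments and using (7), we may replace $\partial\varphi$ by $m$. The value is therefore $\lambda_I^{k_I}E_{F'/I,k}$.

The induction hypothesis finishes both cases. ∎

### C.6 Proof of Theorem 1: Classification of Invariant Tensors

*Sufficiency.* Ergodicity gives $\|\partial P^j\varphi\|_\infty\le C\theta^j\|\varphi\|_\infty$ with $\theta<1$, locally uniformly in $\pi$. Hence $E_{F,k}=O(\theta^{|k|})$, and (1) converges absolutely and locally uniformly. Each term is invariant by value equivalence.

*Uniqueness.* Evaluating (1) on the scores of Lemma 5 gives $\hat a_F(\lambda)$. This determines the coefficients. By conjugation, it also shows that a real tensor has real coefficients.

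*Existence.* We use induction on $n$, allowing complex tensors. A tensor of order zero is constant, because every chain maps onto the chain with one state and one loop.

For $n\ge1$, it suffices to expand one term of (4). Call its form $B$ and put $\varphi=\kappa(u_i:i\in I)$. Apply (9).

The tensor $B(\cdot\,;1)$ has order $n-|I|$, so it has an expansion. Multiplying by $\rho(\varphi)$ adds the root $I$ to each of its forests.

Each $B_\lambda$ is an invariant tensor of order $n-|I|+1<n$. By induction, it has symbols $\hat a_{F'}(\lambda;\mu)$ that are holomorphic in $\mu$. For fixed $\mu$, Lemma 5 expresses $\hat a_{F'}(\lambda;\mu)$ as a value of $B_\lambda$ on a chain and scores that do not depend on $\lambda$. By Lemma 4, this value is holomorphic in $\lambda$.

Hartogs's theorem now gives joint holomorphy, so the Taylor coefficients $a_{F'}(j,k)$ are subexponential. Comparing powers of $\lambda$ yields
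$$B^{(j)}=\sum_{F',k}a_{F'}(j,k)E_{F',k}.$$
Substitute $\partial P^j\varphi$ in the last slot. This turns $E_{F',k}$ into the cumulant of the forest $F$ that has $I$ as a minimal member and $F/I=F'$, with lag $k_I=j$. The sum over $(j,k)$ converges absolutely and has the form (1). ∎

### C.7 Proof of Theorem 2: Classification of Invariant Connections

Lifting maps are isometric embeddings, so $\nabla^0$ is invariant. Therefore $\nabla$ is invariant exactly when the left side of (3) is an invariant tensor. On ergodic chains, Theorem 1 and (2) give the classification. Torsion-freeness means symmetry in $u$ and $v$, which by uniqueness means $a=a'$.

*Stochastic transitions.* The series (3) defines an invariant tensor on all ergodic MDPs, and chains already determine its coefficients. Conversely, let $T$ be an invariant tensor of order two or three on ergodic MDPs.

For a chain $X$, let $X^{(2)}$ be the MDP with the same states, actions and policy, and with $\tau(\cdot|z)=P(z^+,\cdot)$. Morphisms of chains induce homomorphisms of these MDPs. So $\tilde T^X:=T^{X^{(2)}}$ is an invariant tensor on chains. Its continuity follows from joint continuity in $(\pi,\tau)$.

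Given an MDP $M$ and a policy, define a chain $X$ whose states are pairs $(s,z)$ of a state and a state-action pair. From $(s,z)$, draw $a\sim\pi(\cdot|s)$ and $s'\sim\tau(\cdot|z)$ independently, and move to $(s',(s,a))$. Two steps of $X$ advance the state chain and the state-action chain of $M$ independently by one step each. Hence $X$ is ergodic.

Keeping only $(s,a)$ is a homomorphism $X^{(2)}\to M$ under which the policy is a lift. Thus $T^M(u)=\tilde T^X(u)$. Along $X$, the pairs $(s,a)$ at even times and at odd times form two independent stationary trajectories of $M$. In (2), odd lags therefore vanish, and lag $2t$ on $X$ equals lag $t$ on $M$. So $T$ is a multiple of the Fisher metric in order two, and has the form (3) in order three.

*The α-connections.* In the coordinates $d$, the connection $\nabla^m$ has zero coefficients, and the lowered coefficients of $\nabla^0$ are $\frac12\Psi'''$. Write $\dot d=d\,(x+u)$, where $x=\dot\rho/\rho$ is a state function. Since $\Psi=\sum d\log d-\sum\rho\log\rho$,
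$$-\Psi'''(u,u,u)=\mathbb E[(x+u)^3]-\mathbb E[x^3]=\mathbb E[u^3]+3\,\mathbb E[xu^2].$$
Iterating $\dot\rho=\dot\rho P+\rho\dot P$ gives $\mathbb E[xu^2]=\sum_{t\ge1}\mathbb E[u_0u_t^2]$. By polarization, all coefficients of $\nabla^m$ in (3) equal $\frac12$. Those of $\nabla^e=2\nabla^0-\nabla^m$ equal $-\frac12$.

Periodic chains are treated in Appendix C.9. ∎

### C.8 Proof of Theorem 3: Uniqueness of the Dually Flat Structure

The case of order two gives $G=b\langle\cdot,\cdot\rangle$. Write $\nabla=\nabla^0-\frac12\Gamma$. The tensor $\langle\Gamma_uv,w\rangle$ is invariant and totally symmetric. It therefore equals the right side of (3) for some $c$ and $a=a'=a''$. For $\nabla^e$, all these coefficients are $1$.

Flatness of $\nabla$ and $\nabla^*$ gives $[\Gamma_v,\Gamma_w]=-4R^0(v,w)$. Consequently
$$\Delta(v,w):=\langle[\Gamma_v,\Gamma_w]w,v\rangle=\langle\Gamma_vv,\Gamma_ww\rangle-\langle\Gamma_vw,\Gamma_vw\rangle$$
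has the same value for $\nabla$ as for $\nabla^e$.

Take any ergodic chain and edge functions $r,r'\ge0$. Clone each edge four times, indexed by signs $\eta,\eta'$. Put $v=\sqrt r\,\eta$ and $w=\sqrt{r'}\,\eta'$. The signs at one time are independent of the underlying trajectory and of all other signs. So, for every score $x$ on the clone,
$$\langle\Gamma_vv,x\rangle=c\,\mathbb E[x_0r_0]+\sum_{t\ge1}a_t\mathbb E[x_0r_t],\qquad\langle\Gamma_vw,x\rangle=c\,\mathbb E[x_0v_0w_0].$$
Hence $\Gamma_vw=c\,vw$ and $\Gamma_vv=Hr$, where
$$Hr=c\,(r-\pi r)+\sum_{t\ge1}a_t\,\partial P^{t-1}\pi r.$$
Likewise $\Gamma_ww=Hr'$. Let $H^e$ be this operator with all coefficients equal to $1$. Equality of the two values of $\Delta$ reads
$$\langle Hr,Hr'\rangle-c^2\,\mathbb E[rr']=\langle H^er,H^er'\rangle-\mathbb E[rr'].\tag{10}$$
By bilinearity, (10) holds for all real $r,r'$.

Taking $r=r'=1$ gives $c^2=1$. Exchanging $\nabla$ and $\nabla^*$ negates $\Gamma$, so assume $c=1$. If $r'$ is a score, then $Hr'=H^er'=r'$. Thus (10) gives $\langle Hr-H^er,r'\rangle=0$ for all scores $r'$, and $H=H^e$.

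It follows that $\sum_t(a_t-1)\mathbb E[u_0v_tw_t]=0$ for all scores on all ergodic chains. By uniqueness, $a_t=1$ for every $t$, and so $\nabla=\nabla^e$. ∎

### C.9 Periodic Chains

The series (3) also defines an invariant tensor on irreducible chains. Indeed, all successors of a state lie in one cyclic class, so $\partial P^j\varphi$ still decays geometrically. To extend Theorems 2 and 3, it now suffices to show that an invariant tensor $T$ of order two or three is determined by its values on ergodic chains.

Let $M$ have period $p$ and cyclic classes $S_0,\dots,S_{p-1}$. Let $M^\times$ run $p$ independent copies of $M$, with copy $j$ always $j$ classes ahead of copy $0$. This chain is irreducible, and projection onto each copy is a morphism to $M$.

Sorting the copies by their current class gives a morphism onto a chain $X$ with states $S_0\times\dots\times S_{p-1}$. The $p$-step kernel of $X$ is a product of ergodic kernels, so $X$ is ergodic. For a score $u$ on $M$, the sum $u^X$ of its $p$ copies is a score on $X$.

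Expand $T(u_1^X,\dots,u_n^X)$ on $M^\times$. The terms in which all scores use the same copy contribute $p\,T^M(u_1,\dots,u_n)$. Since $n\le3$, every other term has a copy carrying exactly one score $u$. We show that such a term vanishes.

By continuity and scaling, assume $\pi$ and $u$ are rational and $|u|<1$. Clone the edges and label the clones with a sign $\varepsilon$ whose average over the clones of each edge is $u$. Averaging over cyclic shifts of the clones shows that replacing $u$ by $\varepsilon$ leaves the term unchanged. Given the state, $\varepsilon$ is fair and independent of the other copies. Forgetting this copy while keeping $\varepsilon$ is therefore a morphism. On its image, flipping $\varepsilon$ is an automorphism that negates the term, so the term is zero.

Hence $T^M(u_1,\dots,u_n)=\frac1pT^X(u_1^X,\dots,u_n^X)$. ∎
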